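# A Short Proof of the Existence of Optimal Processes in Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

Mitra and Nyarko (1991) studied a one-sector growth model with arbitrarily dependent shocks in compact metric spaces. Production and utility are time dependent, non-negative, continuous and nondecreasing, and only utility is required to be concave. They showed that the smallest finite-horizon optimal processes converge, and that under a summability condition the limit is optimal for the infinite horizon and is generated by monotone policy functions. We give a short, self-contained proof under the same assumptions. It rests on one inequality for a one-period problem, and needs no terminal stocks, no splicing of processes and no selection theorem.

## 1. Introduction

This paper gives a simpler proof of Theorem 4.1 of Mitra and Nyarko (1991). That theorem asserts more than existence. It identifies an optimal process as the limit of the smallest finite-horizon optimal processes, and says that the limits of the finite-horizon policy functions generate it. We prove all of this under the original assumptions, which are listed in Section 2 and in Condition E of Section 4.

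The main difficulty is to show that investment rises with the horizon. Mitra and Nyarko regard a longer problem as a shorter one with a random terminal stock. They therefore have to solve the problem for every such stock, study the sets from which it can be reached, and apply the selection theorem of Furukawa (1972). They then compare two terminal stocks by splicing two optimal processes, and return to horizons through a principle of optimality.

We compare horizons directly, using the fact that *the value of one additional period is nondecreasing in the current stock*. A single inequality, (5.1) below, carries this property from one horizon to the next. The same inequality shows that the smallest optimal investment rises with both the stock and the horizon. Since terminal stocks never enter, each choice is made from an interval $[0,y]$. A comparison of two maxima then shows that the smallest maximizer is measurable and lower semicontinuous. Semicontinuity also justifies passing to the limit in the policy functions, a step that the original paper states without proof.

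The ingredients have a history. Inequality (5.1) is an instance of the lattice method of Topkis (1978), and we prove it directly. The use of concave utility to obtain monotone investment without concave production is familiar from Dechert and Nishimura (1983). For related work on stochastic models, see Mendelssohn and Sobel (1980) and Hopenhayn and Prescott (1992). The closest precedent for our comparison of horizons is Amir (1996), who treats the horizon as a parameter in a lattice analysis of deterministic Ramsey models. The verification identity (5.2) is standard, and the final comparison of utility losses is a shortened form of Mitra and Nyarko's own. General existence theorems in dynamic programming, such as those of Schäl (1975) and Kertz and Nachman (1979), do not give the monotone convergence at issue here, and we do not use them. Our contribution is the short route to the full theorem, for which we know of no earlier proof besides the original.

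Section 2 describes the model. Sections 3 and 4 state the results for finite and infinite horizons. Section 5 contains all the proofs, which use only elementary analysis and integration.

## 2. The Model

### a) The Environment

The shock $r_t$ at date $t=0,1,\dots$ lies in a compact metric space $\Omega_t$, and the sequence of shocks has an arbitrary law $P$. A *history* at date $t$ is a point $h_t=(r_0,\dots,r_t)$ of $H_t=\Omega_0\times\dots\times\Omega_t$. Let $H$ be the disjoint union of the $H_t$, so that a history determines its date.

Fix regular conditional distributions $q(\cdot\mid h_t)$ of $r_{t+1}$ given $h_t$. For every history $h_\tau$, these determine the conditional law $P(\cdot\mid h_\tau)$.

### b) The Technology, Feasible Processes, and Policy Functions

Investment $x$ at date $t$ yields the stock $f_t(x,r_{t+1})$ at date $t+1$. Throughout the paper, each $f_t:\mathbb R_+\times\Omega_{t+1}\to\mathbb R_+$ satisfies:

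(T.1) $f_t$ is continuous;

(T.2) $f_t$ is nondecreasing in $x$.

A *starting point* is a pair $(y,h_\tau)\in\mathbb R_+\times H_\tau$. Once it is fixed, $E$ denotes expectation under $P(\cdot\mid h_\tau)$, and relations between random variables hold almost surely under this law.

Let $\tau\le T\le\infty$. A process $\{x_t,c_t,y_t\}_{t=\tau}^T$ of investments, consumptions and stocks is *feasible* if each $x_t$ is a Borel function of $h_t$ and

$$y_\tau=y,\qquad 0\le x_t\le y_t,\qquad c_t=y_t-x_t,\qquad y_{t+1}=f_t(x_t,r_{t+1}).$$

Borel functions $g_t$ with $0\le g_t(y,h_t)\le y$ are *policy functions*. They *generate* the feasible process in which $x_t=g_t(y_t,h_t)$.

The *pure accumulation process* is given by $k_\tau=y$ and $k_{t+1}=f_t(k_t,r_{t+1})$. By (T.1) and compactness, each $k_t$ is bounded. By (T.2), every feasible process has $x_t,c_t,y_t\le k_t$.

### c) Preferences and Optimal Processes

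Throughout the paper, each utility function $u_t:\mathbb R_+\to\mathbb R_+$ satisfies:

(U.1) $u_t$ is continuous;

(U.2) $u_t$ is nondecreasing;

(U.3) $u_t$ is concave.

For finite $T$, a feasible process is *$T$-optimal* if it maximizes $E\sum_{t=\tau}^T u_t(c_t)$. It is the *SCI* (smallest capital input) $T$-optimal process if, in addition, no $T$-optimal process invests less at any date with positive probability.

For the infinite horizon, a feasible process with consumption $\{c_t^*\}$ is *optimal* if every feasible process from the same starting point satisfies

$$\limsup_{N\to\infty}E\sum_{t=\tau}^N\,[u_t(c_t)-u_t(c_t^*)]\le 0. \tag{2.1}$$

## 3. The Finite-Horizon Model

We index the problem by the number $n$ of periods that remain after the current one. Put $w_0=0$. For $n\ge0$ and $h\in H_t$, define

$$
\begin{aligned}
F_n(y,x,h)&=u_t(y-x)+w_n(x,h),\\
v_n(y,h)&=\max_{0\le x\le y}F_n(y,x,h),\\
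w_{n+1}(x,h)&=\int v_n\big(f_t(x,r),(h,r)\big)\,q(dr\mid h).
\end{aligned}\tag{3.1}
$$

Let $\pi_n(y,h)$ be the smallest maximizer in the second line.

**Lemma 3.1 (Regularity):** The recursion (3.1) is well defined, and $v_n,w_n$ are Borel and bounded on each set $[0,K]\times H_t$ with $K<\infty$. The function $\pi_n$ is Borel, and is lower semicontinuous in $y$.

**Lemma 3.2 (Monotonicity):** $\pi_n(y,h)$ is nondecreasing in $y$ and in $n$.

For $t\le T<\infty$, put $g_t^T(y,h_t)=\pi_{T-t}(y,h_t)$. Given a starting point, let $\{x_t^T,c_t^T,y_t^T\}_{t=\tau}^T$ be the process that these functions generate.

**Theorem 3.1 (SCI Optimal Processes):** From every starting point $(y,h_\tau)$ and for every finite $T\ge\tau$, this process is the SCI $T$-optimal process. Moreover, $x_t^T\le x_t^{T+1}$ for $\tau\le t\le T$.

*Remark:* With terminal stock zero, the recursion of Mitra and Nyarko is (3.1). Our $g_t^T(y,h_t)$ is therefore their $g_t^T(y,h_t,0)$, and the limits defined next are the ones in their theorem. Their auxiliary results for other terminal stocks are neither needed nor reproved here.

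## 4. The Infinite-Horizon Model

By Lemma 3.2, the *limit SCI policy functions*

$$g_t^\infty(y,h_t)=\lim_{T\to\infty}g_t^T(y,h_t)=\sup_n\pi_n(y,h_t)$$

exist, are Borel, and take values in $[0,y]$.

Given a starting point and a feasible process, define its *loss* through date $N$ by

$$L_N(c)=E\sum_{t=\tau}^N\,[u_t(k_t)-u_t(c_t)].$$

The summands are bounded and non-negative. For an infinite-horizon process, $L_N(c)$ therefore increases to a limit $L(c)\in[0,\infty]$.

**Condition E** (at a given starting point)**:** Some infinite-horizon feasible process has $L(c)<\infty$.

**Theorem 4.1 (Existence):** Assume (T.1), (T.2) and (U.1)–(U.3), and fix a starting point $(y,h_\tau)$.

(i) As $T\to\infty$, the SCI $T$-optimal processes converge at each date to a feasible process $\{\tilde x_t,\tilde c_t,\tilde y_t\}_{t=\tau}^\infty$. This *limit process* is generated by the functions $g_t^\infty$.

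(ii) If Condition E holds at $(y,h_\tau)$, the limit process is optimal.

The case $\tau=0$ contains Theorem 4.1 of Mitra and Nyarko. Their Theorems 4.2–4.4 also follow at once from the construction.

**Theorem 4.2 (Properties of the Limit Policies):** Assume (T.1), (T.2) and (U.1)–(U.3).

(i) Each $g_t^\infty$ is nondecreasing in the stock, and each $\tilde x_t$ is nondecreasing in the initial stock.

(ii) If the shocks are independent, and $q(\cdot\mid h_t)$ is taken to be the law of $r_{t+1}$, then $g_t^\infty$ does not depend on $h_t$.

(iii) If, in addition, the shocks are identically distributed, $f_t=f$, and $u_t=\delta^tu$ with $0\le\delta<1$, then $g_t^\infty$ does not depend on $t$ either.

## 5. Proofs

We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$.

**Proof of Lemma 3.1:**

Call a function on $\mathbb R_+\times H$ *regular* if it is Borel, continuous in its first argument, and bounded on each $[0,K]\times H_t$. The function $w_0$ is regular. Suppose that $w_n$ is. Then $F_n$ is continuous in $(y,x)$, so $v_n$ and $\pi_n$ exist. For $0\le a\le\infty$, the best value attainable with investment at most $a$ is

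$$v_n^a(y,h)=\max_{0\le s\le1}F_n\big(y,\,s(a\wedge y),\,h\big).$$

This function is bounded on each $[0,K]\times H_t$. It is continuous in $y$, by uniform continuity on compact sets. It is Borel, because it equals the supremum over rational $s$. Thus $v_n^a$ is regular, and in particular so is $v_n=v_n^\infty$. Since $f_t$ is continuous and is bounded on $[0,K]\times\Omega_{t+1}$, bounded convergence shows that $w_{n+1}$ is regular. This completes the induction.

Finally, for $a\ge0$,

$$\pi_n(y,h)>a\iff v_n^a(y,h)<v_n(y,h).$$

The set on which this holds is Borel, and is open in $y$ for each $h$. So $\pi_n$ is Borel and lower semicontinuous in $y$. Q.E.D.

**Proof of Lemma 3.2:**

Put $v_{-1}=0$. We show by induction that $v_n-v_{n-1}$ is nondecreasing in the stock at every history, and obtain the lemma along the way. For $n=0$ this difference is $u_t$, by (U.2), and so is nondecreasing.

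Suppose the assertion holds for $n$. By (3.1) and (T.2), $D=w_{n+1}-w_n$ is then nondecreasing in $x$. Fix $h\in H_t$ and drop it from the notation. Let $y\le y'$ and $i,j\in\{n,n+1\}$, and put $x=\pi_i(y)$ and $x'=\pi_j(y')$. Then

$$
\begin{aligned}
v_i(y)+v_j(y')&=F_i(y,x)+F_j(y',x')\\
&\le F_{i\wedge j}(y,x\wedge x')+F_{i\vee j}(y',x\vee x')\\
&\le v_{i\wedge j}(y)+v_{i\vee j}(y').
\end{aligned}\tag{5.1}
$$

The second inequality holds because $x\wedge x'\le y$ and $x\vee x'\le y'$. For the first, consider the two parts of $F$ separately.

- The $u_t$ terms are unchanged if $x\le x'$. If $x>x'$, the consumptions $y-x$ and $y'-x'$ are replaced by $y-x'$ and $y'-x$. The new pair lies between the old pair and has the same sum, so by (U.3) total utility does not fall.
- The $w$ terms have the same sum if $i=j$. If $i\ne j$, their sum changes by $D(x\vee x')-D(x)$ or by $D(x\vee x')-D(x')$, and both are non-negative.

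Taking $i=n+1$ and $j=n$ in (5.1) gives $v_{n+1}(y)-v_n(y)\le v_{n+1}(y')-v_n(y')$. This completes the induction.

If instead $i\le j$, the two ends of (5.1) are equal. Hence $x\wedge x'$ maximizes $F_i(y,\cdot)$ on $[0,y]$. Since $x$ is the smallest maximizer, $x\le x'$. That is, $\pi_i(y)\le\pi_j(y')$, which proves the lemma. Q.E.D.

**Proof of Theorem 3.1:**

For any feasible process, put

$$\Delta_t=v_{T-t}(y_t,h_t)-F_{T-t}(y_t,x_t,h_t)\ge0.$$

By (3.1), $Ew_{T-t}(x_t,h_t)=Ev_{T-t-1}(y_{t+1},h_{t+1})$ for $t<T$, while $w_0=0$. All terms are bounded, so summing over $t$ gives

$$E\sum_{t=\tau}^Tu_t(c_t)=v_{T-\tau}(y,h_\tau)-E\sum_{t=\tau}^T\Delta_t. \tag{5.2}$$

The process $\{x_t^T\}$ has every $\Delta_t=0$, and is therefore $T$-optimal. By (5.2), any other $T$-optimal process also has every $\Delta_t=0$, and so satisfies

$$x_t\ge\pi_{T-t}(y_t,h_t)\qquad(\tau\le t\le T). \tag{5.3}$$

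By Lemma 3.2, the process $\{x_t^{T+1}\}$ satisfies (5.3) as well.

Both remaining assertions now follow, because (5.3) forces $x_t\ge x_t^T$. Indeed, $y_\tau=y_\tau^T$. If $y_t\ge y_t^T$, then (5.3) and Lemma 3.2 give $x_t\ge x_t^T$, and (T.2) gives $y_{t+1}\ge y_{t+1}^T$. Q.E.D.

**Proof of Theorem 4.1:**

(i) By Theorem 3.1, $x_t^T$ increases with $T$ to some $\tilde x_t\le k_t$. By (T.1) and (T.2), $y_t^T$ increases to the corresponding stock $\tilde y_t$. Hence $c_t^T\to\tilde c_t=\tilde y_t-\tilde x_t\ge0$, and the limit process is feasible.

For $T\ge t+n$, Lemma 3.2 gives

$$\pi_n(y_t^T,h_t)\le x_t^T\le g_t^\infty(\tilde y_t,h_t).$$

Letting $T\to\infty$ and using lower semicontinuity, we obtain $\pi_n(\tilde y_t,h_t)\le\tilde x_t\le g_t^\infty(\tilde y_t,h_t)$. Letting $n\to\infty$ gives $\tilde x_t=g_t^\infty(\tilde y_t,h_t)$.

(ii) Take any infinite-horizon feasible process, with consumption $\{c_t\}$. Losses are non-negative and $\{c_t^T\}$ is $T$-optimal, so for $\tau\le N\le T$,

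$$L_N(c^T)\le L_T(c^T)\le L_T(c)\le L(c).$$

Let $T\to\infty$, using (U.1) and bounded convergence, and then let $N\to\infty$. This gives $L(\tilde c)\le L(c)$. In particular, $L(\tilde c)$ is finite under Condition E. Therefore

$$E\sum_{t=\tau}^N\,[u_t(c_t)-u_t(\tilde c_t)]=L_N(\tilde c)-L_N(c)\longrightarrow L(\tilde c)-L(c)\in[-\infty,0],$$

which is (2.1). Q.E.D.

**Proof of Theorem 4.2:**

(i) The functions $g_t^\infty$ are nondecreasing by Lemma 3.2. The statement about $\tilde x_t$ follows from Theorem 4.1(i) and (T.2), by induction on $t$.

(ii) By induction in (3.1), $F_n$ depends on the history only through its date. The same is then true of $\pi_n$ and of $\sup_n\pi_n$.

(iii) If $\delta>0$, the same induction shows that $F_n(y,x,h_t)$ is $\delta^t$ times a function of $(n,y,x)$ alone. Its smallest maximizer thus does not depend on $t$. If $\delta=0$, every $w_n$ vanishes, and so does every $\pi_n$. Q.E.D.
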